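# A Short Convergence Proof for the Distributed Dual Proximal Gradient Algorithm in Multi-Agent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper revisits the distributed dual proximal gradient algorithm of Wang and Hu for composite optimization with affine coupling constraints. We give a shorter proof that its iterates converge to a primal-dual solution and that their averages attain an $\mathcal O(1/T)$ rate. The step-size condition is the original one, including the case of equality. We complete the square in the augmented Lagrangian so that the penalty term becomes the squared error of the next multiplier. The Lyapunov inequality for both variables is then a single instance of the basic proximal gradient inequality. Applying it to a cluster point, with the same point as the reference, proves convergence, and summing it gives the rate.

## I. Introduction

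### A. Background and Motivation

In resource allocation and economic dispatch, agents with private costs must satisfy a common affine constraint while exchanging information only with their neighbors. For such problems, Wang and Hu [1] proposed the distributed dual proximal gradient (DDPG) algorithm. Their main result has two parts: convergence of the iterates [1, Thm. 1] and an ergodic $\mathcal O(1/T)$ rate [1, Thm. 2].

The proof in [1] adds separate estimates for the smooth cost, the non-smooth cost, and the multiplier, and then regroups the cross terms into matrix-weighted norms. However, its step-size condition is the usual "$1/L$" rule for a proximal gradient step. Our aim is to deduce the whole result from this fact.

### B. Literature Review

After a linear change of variables, the DDPG algorithm is an instance of the Condat–Vũ method [2], [3], whose convergence follows from averaged operator theory in a non-diagonal metric. Chambolle and Pock [4] obtained ergodic bounds on the primal-dual gap in that metric, and Lu and Yang [5] condensed this type of argument into a short general template. Dai and Yan [6] extended the gap bounds to larger steps by a second Lyapunov estimate based on cocoercivity. These works treat more general problems than the present one.

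The algorithm is also a linearized augmented Lagrangian method. Xu [7] and Sabach and Teboulle [8] view the first update of such methods as a proximal gradient step, and handle the multiplier by a separate identity. Malitsky [9] eliminates the multiplier and works with running averages.

The work closest to ours is [7]. Our Lemma 2, as a statement, is a consequence of [7, Thm. 3.1] and also of the one-step estimate in [1]. What we add is a direct derivation of it and a shorter way to conclude from it. Compared with the shortest arguments known to us, three steps are removed.

- *Coupled metrics.* The proofs in [1]–[6], [8] use quadratic forms that involve the constraint matrix, whose signs must be verified, and [7] expands and recombines the corresponding cross terms. Here no such cross term appears.
- *Vanishing increments.* The proofs in [1], [7], [9] first show that successive iterates approach each other. The quadratic form used for this is singular at the largest admissible step. That endpoint is excluded in [7, Thm. 3.2] and [9, Thm. 1], and it calls for a supplementary argument in [1]. Here increments are never estimated, so the endpoint needs no special treatment.
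- *Conversion of a gap bound.* In [1], [7], [8], the objective error and the constraint violation are separated by a suitably chosen test multiplier. Here each is bounded directly.

This paper makes two contributions.

- We exhibit one smooth function whose proximal gradient inequality is, term by term, the Lyapunov inequality of the algorithm (Lemma 2).
- We show that this inequality, with a cluster point as both the starting point and the reference point, forces that point to be a fixed point (Theorem 1).

The other ingredients are classical. The shifted-square form of the augmented Lagrangian goes back to Powell [10]. The proximal gradient inequality is that of Beck and Teboulle [11, Lemma 2.3], in the form of [12, Thm. 10.16], and is reproved below. Invariance of the set of cluster points is the idea behind LaSalle's principle [13], and the passage from a subsequence to the whole sequence is the usual Fejér argument. Reading the averaged constraint violation from the multiplier appears in [9], [14].

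Section II collects the tools. Sections III and IV recall the problem and the algorithm. Section V states the results, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

This section fixes notation and states the textbook facts that we use.

### A. Notations

The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices, so $\|M\|^2$ is the largest eigenvalue of $M^\top M$. A set $X$ has relative interior $\operatorname{relint}X$ and indicator function $\mathbb I_X$. For a differentiable function $\Psi$, let
$$D_\Psi(u,v)=\Psi(u)-\Psi(v)-\nabla\Psi(v)^\top(u-v).$$
If $\Psi$ is convex, then $D_\Psi\ge0$. If $\nabla\Psi$ is $L$-Lipschitz, then $D_\Psi(u,v)\le\frac L2\|u-v\|^2$ (the descent lemma [12, Lemma 5.7]).

### B. Proximal Mapping

Let $\psi$ be proper, closed, and convex, and let $c>0$. The unique minimizer of $\psi(u)+\frac1{2c}\|u-v\|^2$ is written $\operatorname{prox}^c_\psi[v]$. It depends continuously on $v$, and it equals $u$ exactly when $v-u\in c\,\partial\psi(u)$ [12, Thms. 6.39 and 6.42].

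**Lemma 1.** *Let $\Psi:\mathbb R^n\to\mathbb R$ have a $c^{-1}$-Lipschitz gradient, and let $v^+=\operatorname{prox}^c_\psi[v-c\nabla\Psi(v)]$. Then, for all $u$,*
$$(\Psi+\psi)(v^+)+\tfrac1{2c}\|v^+-u\|^2+D_\Psi(u,v)\le(\Psi+\psi)(u)+\tfrac1{2c}\|v-u\|^2.\tag{1}$$

Appendix A gives the proof.

### C. Fenchel Conjugate

The conjugate $\psi^\diamond(v)=\sup_u\{v^\top u-\psi(u)\}$ of a proper, closed, convex function is again proper, closed, and convex. If $\psi$ is also $\sigma$-strongly convex, then $\psi^\diamond$ is finite everywhere and has a $\sigma^{-1}$-Lipschitz gradient [12, Thm. 5.26].

## III. Problem Formulation

The setting is that of [1]. The agents $V=\{1,\dots,N\}$ communicate over a graph $G=\{V,E\}$ and wish to solve
$$\text{(P1)}\qquad\min_{x_i\in X_i}\ \sum_{i\in V}\big(f_i(x_i)+g_i(x_i)\big)\quad\text{s.t.}\quad\sum_{i\in V}A_ix_i=b,$$
where $X_i\subseteq\mathbb R^m$, $A_i\in\mathbb R^{B\times m}$, and $b\in\mathbb R^B$.

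**Assumption 1.** The graph $G$ is undirected and connected.

**Assumption 2.** Each $f_i$ and $g_i$ is proper, closed, and convex. Each $f_i$ is differentiable and strongly convex with modulus $\sigma_i>0$.

**Assumption 3.** Each $X_i$ is non-empty, closed, and convex, and some points $\breve x_i\in\operatorname{relint}X_i$ satisfy $\sum_iA_i\breve x_i=b$.

## IV. Distributed Optimization Algorithm

This section recalls the dual problem and the iteration of [1].

### A. Dual Problem

Agent $i$ holds $\lambda_i=(\theta_i,\mu_i)\in\mathbb R^B\times\mathbb R^m$, where $\theta_i$ is its copy of the multiplier of the coupling constraint. Let $H_i=[-A_i^\top,-I_m]$, choose weights with $\sum_i\kappa_i=1$, and define
$$P(\lambda)=\sum_{i\in V}\big(f_i^\diamond(H_i\lambda_i)+\kappa_ib^\top\theta_i\big),\qquad Q(\lambda)=\sum_{i\in V}(g_i+\mathbb I_{X_i})^\diamond(\mu_i).$$
Let $M$ be the matrix for which $M\lambda$ stacks the differences $\theta_i-\theta_j$ over the edges $(i,j)\in E$ with $i<j$. The dual problem, called (P6) in [1], is
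$$\text{(P2)}\qquad\min_\lambda\ \Phi(\lambda)=P(\lambda)+Q(\lambda)\quad\text{s.t.}\quad M\lambda=0.$$

The $i$th summand of $P$ is convex, and its gradient is $H_i^\top\nabla f_i^\diamond(H_i\lambda_i)$ plus a constant. This gradient is $\|H_i\|^2/\sigma_i$-Lipschitz. The summands involve disjoint variables, so $\nabla P$ is $h$-Lipschitz with $h=\max_i\|H_i\|^2/\sigma_i$.

The Lagrangian of (P2) is $\mathcal L(\lambda,\xi)=\Phi(\lambda)+\xi^\top M\lambda$. Its saddle points, or primal-dual solutions, form the set $C$ of pairs $(\lambda^*,\xi^*)$ such that $\lambda^*$ is feasible and minimizes $\mathcal L(\cdot,\xi^*)$. Equivalently,
$$M\lambda^*=0,\qquad 0\in\nabla P(\lambda^*)+\partial Q(\lambda^*)+M^\top\xi^*.\tag{2}$$
Writing $\Phi^*$ for the optimal value of (P2), every such pair satisfies
$$\mathcal L(\lambda,\xi^*)\ge\Phi(\lambda^*)=\Phi^*\qquad\text{for all }\lambda.\tag{3}$$

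**Remark 1.** As in [1, Sec. IV-A], we take (P2) to have an optimal solution, with finite value, throughout. Then $Q$ is proper, closed, and convex, and $C\ne\emptyset$. Solvability follows from Assumptions 1–3 when $f_i$ is real-valued and $g_i$ is finite on $X_i$. For arbitrary extended-valued $g_i$ it must be presupposed, here as in [1], since otherwise there may be no solution to converge to. Appendix E verifies these statements.

### B. DDPG Algorithm

Fix step sizes $c,\gamma>0$. The successor $w^+=(\lambda^+,\xi^+)$ of a state $w=(\lambda,\xi)$ is given by
$$\lambda^+=\operatorname{prox}^c_Q\big[\lambda-c\big(\nabla P(\lambda)+M^\top\xi+\gamma M^\top M\lambda\big)\big],\tag{4}$$
$$\xi^+=\xi+\gamma M\lambda^+.\tag{5}$$
The DDPG algorithm starts from any $w^0$ and sets $w^{t+1}=(w^t)^+$, where $w^t=(\lambda^t,\xi^t)$.

**Remark 2.** The map $w\mapsto w^+$ is continuous, and its fixed points belong to $C$. Indeed, if $w^+=w$, then (5) gives $M\lambda=0$, and (4) then gives the inclusion in (2).

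## V. Main Result

We first state the one inequality behind the analysis, and then the two theorems. The step-size condition is that of [1]:
$$c^{-1}\ge h+\gamma\|M\|^2.\tag{6}$$

### A. One-Step Inequality

For states $w=(\lambda,\xi)$ and $w'=(\lambda',\xi')$, define
$$d(w,w')=\tfrac1{2c}\|\lambda-\lambda'\|^2+\tfrac1{2\gamma}\|\xi-\xi'\|^2.$$

**Lemma 2.** *Let Assumption 2 and (6) hold. For every state $w$ and every reference state $w'$ with $M\lambda'=0$,*
$$\mathcal L(\lambda^+,\xi')+d(w^+,w')+\tfrac\gamma2\|M\lambda\|^2\le\Phi(\lambda')+d(w,w').\tag{7}$$

Appendix B gives the proof.

### B. Convergence Analysis

**Theorem 1.** *Let Assumptions 1–3 and (6) hold. From any initial state, the sequence $(\lambda^t,\xi^t)$ converges to a primal-dual solution of (P2).*

Appendix C gives the proof.

**Theorem 2.** *Let Assumptions 1–3 and (6) hold. Take any $w^*=(\lambda^*,\xi^*)\in C$, and set*
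$$\Theta_1=\tfrac1{2c}\|\lambda^0-\lambda^*\|^2+\tfrac1{2\gamma}\|\xi^0\|^2,\qquad\Theta_2=\sqrt{8\,d(w^0,w^*)/\gamma}.$$
*For every $T\ge0$, the average $\bar\lambda^{T+1}=\frac1{T+1}\sum_{t=0}^T\lambda^{t+1}$ satisfies*
$$\|M\bar\lambda^{T+1}\|\le\frac{\Theta_2}{T+1},\qquad-\frac{\|\xi^*\|\,\Theta_2}{T+1}\le\Phi(\bar\lambda^{T+1})-\Phi(\lambda^*)\le\frac{\Theta_1}{T+1}.$$
*In particular, $|\Phi(\bar\lambda^{T+1})-\Phi(\lambda^*)|$ and $\|\xi^*\|\,\|M\bar\lambda^{T+1}\|$ are both $\mathcal O(1/T)$.*

Appendix D gives the proof.

**Remark 3.** Theorem 1 is [1, Thm. 1], and the last sentence of Theorem 2 is [1, Thm. 2]. Our bound on the constraint violation carries no factor $\|\xi^*\|$, so it remains informative when $\xi^*=0$.

## VI. Conclusion

We proved the convergence and the ergodic rate of the DDPG algorithm from one proximal gradient inequality, used with three reference states. A saddle point gives stability, a cluster point gives convergence, and $(\lambda^*,0)$ gives the objective bound. The same argument covers every step size allowed in [1].

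## Appendix

### A. Proof of Lemma 1

Consider
$$\varphi(u)=(\Psi+\psi)(u)-D_\Psi(u,v)+\tfrac1{2c}\|u-v\|^2.$$
Up to a constant, $\varphi(u)$ equals $\psi(u)+\frac1{2c}\|u-v+c\nabla\Psi(v)\|^2$. Thus $\varphi$ is $c^{-1}$-strongly convex with minimizer $v^+$, which gives $\varphi(v^+)+\frac1{2c}\|v^+-u\|^2\le\varphi(u)$. The descent lemma gives $(\Psi+\psi)(v^+)\le\varphi(v^+)$, and (1) follows. ∎

### B. Proof of Lemma 2

Define
$$\Psi(u)=P(u)+\xi'^\top Mu+\tfrac1{2\gamma}\|\xi+\gamma Mu-\xi'\|^2.$$
Its gradient is $\nabla P(u)+M^\top\xi+\gamma M^\top Mu$, which is $c^{-1}$-Lipschitz by (6). Hence (4) reads $\lambda^+=\operatorname{prox}^c_Q[\lambda-c\nabla\Psi(\lambda)]$. From (5), $M\lambda'=0$, and the convexity of $P$,
$$\begin{aligned}
(\Psi+Q)(\lambda^+)&=\mathcal L(\lambda^+,\xi')+\tfrac1{2\gamma}\|\xi^+-\xi'\|^2,\\
(\Psi+Q)(\lambda')&=\Phi(\lambda')+\tfrac1{2\gamma}\|\xi-\xi'\|^2,\\
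D_\Psi(\lambda',\lambda)&=D_P(\lambda',\lambda)+\tfrac\gamma2\|M(\lambda'-\lambda)\|^2\ \ge\ \tfrac\gamma2\|M\lambda\|^2.
\end{aligned}$$
So (1), with $\psi=Q$, $v=\lambda$, and $u=\lambda'$, gives (7). ∎

### C. Proof of Theorem 1

For any $w^*\in C$, inequality (7) gives
$$\big(\mathcal L(\lambda^{t+1},\xi^*)-\Phi^*\big)+\tfrac\gamma2\|M\lambda^t\|^2\le d(w^t,w^*)-d(w^{t+1},w^*).\tag{8}$$
Both terms on the left are non-negative, the first by (3). Therefore $d(w^t,w^*)$ is non-increasing, the sequence $w^t$ is bounded, and both terms tend to zero. By (3) and the lower semicontinuity of $\mathcal L(\cdot,\xi^*)$, every cluster point $(\lambda,\xi)$ of the sequence then satisfies
$$M\lambda=0,\qquad\Phi(\lambda)=\Phi^*.\tag{9}$$

Let $\hat w$ be a cluster point. By continuity of the update, $\hat w^+$ is also a cluster point, so both satisfy (9). Taking $w=w'=\hat w$ in (7) yields
$$\Phi^*+d(\hat w^+,\hat w)\le\Phi^*.$$
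Thus $\hat w^+=\hat w$, and $\hat w\in C$ by Remark 2. Now (8) applies with $w^*=\hat w$. The sequence $d(w^t,\hat w)$ is non-increasing and has a subsequence tending to zero, so $w^t\to\hat w$. ∎

### D. Proof of Theorem 2

By (8), $\|\xi^t-\xi^*\|\le\sqrt{2\gamma\,d(w^0,w^*)}$ for all $t$. Summing (5) over $t=0,\dots,T$ therefore gives
$$\|M\bar\lambda^{T+1}\|=\frac{\|\xi^{T+1}-\xi^0\|}{\gamma(T+1)}\le\frac{\Theta_2}{T+1}.$$
The lower bound on the objective follows, because (3) gives $\Phi(\bar\lambda^{T+1})-\Phi^*\ge-\|\xi^*\|\,\|M\bar\lambda^{T+1}\|$.

For the upper bound, take $w'=(\lambda^*,0)$ in (7) to get
$$\Phi(\lambda^{t+1})-\Phi^*\le d(w^t,w')-d(w^{t+1},w').$$
Averaging over $t=0,\dots,T$ and using the convexity of $\Phi$ gives $\Phi(\bar\lambda^{T+1})-\Phi^*\le d(w^0,w')/(T+1)=\Theta_1/(T+1)$. ∎

### E. Verification of Remark 1

This part concerns only the existence of solutions, which [1] takes as given. We use the following multiplier theorem [15, Thm. 28.2]. If a proper convex function has a finite infimum under affine equality constraints, and some feasible point lies in the relative interior of its domain, then for some multiplier the unconstrained infimum of the Lagrangian equals that constrained infimum.

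*1) A solution of (P2) yields a saddle point.* Since $\Phi^*$ is finite, no $g_i+\mathbb I_{X_i}$ is identically $+\infty$. Hence $Q$ is proper, closed, and convex. The domain of $\Phi$ restricts only the $\mu_i$, so its relative interior contains a point with all $\theta_i=0$. That point is feasible, and the multiplier theorem supplies $\xi^*$ satisfying (3).

*2) A sufficient condition for solvability.* Suppose that each $\breve x_i$ lies in the relative interiors of the domains of $f_i$ and $g_i+\mathbb I_{X_i}$. This holds, in particular, if $f_i$ is real-valued and $g_i$ is finite on $X_i$. Consider
$$\min_{x,z}\ \sum_i\big(f_i(x_i)+(g_i+\mathbb I_{X_i})(z_i)\big)\quad\text{s.t.}\quad\sum_iA_ix_i=b,\quad x_i=z_i\ \ (i\in V).$$
Its infimum is finite by strong convexity, and the multiplier theorem applies at $(\breve x,\breve x)$. Its dual function therefore attains a finite maximum. At multipliers $(\eta,\mu)$, this dual function equals $-\Phi(\lambda)$ with $\lambda_i=(\eta,\mu_i)$. Since $G$ is connected, these $\lambda$ are exactly the feasible points of (P2). Hence (P2) is solvable.

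*3) Solvability can fail otherwise.* Take two adjacent agents with $X_i=\mathbb R$, $f_i(x)=x^2/2$, and the constraint $x_1+x_2=0$. Let $g_i(x)=-\sqrt x$ for $x\ge0$ and $g_i(x)=+\infty$ otherwise. Assumptions 1–3 hold, and
$$\Phi(\lambda)=\sum_{i=1}^2\Big(\tfrac12(\theta_i+\mu_i)^2+\frac1{4|\mu_i|}\Big)$$
on its domain $\mu_1,\mu_2<0$. This function is positive, but it tends to zero along the feasible points $\theta_i=-\mu_i=s$ as $s\to\infty$. So (P2) has no solution. ∎
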